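# Scalarization of monotone vector equilibrium problems without a barrier cone condition: stable solvability and a threshold at three criteria in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set-valued weak vector equilibrium problems with $m$ criteria, ordered by $\mathbb R^m_+$, on arbitrary closed convex subsets of reflexive Banach spaces. The bifunction is monotone, hemicontinuous in the first variable, and convex and Lipschitz on bounded sets in the second. We ask which properties pass to the linear scalarizations if they persist under small linear perturbations. In Hilbert spaces, stable solvability forces some scalarization to be of Fredholm type when $m\le3$, and this fails for every $m\ge4$. The exact obstruction is a Riesz capacity of the set of non-Fredholm weights. We deduce that the solution set is nonempty and bounded for all perturbations in an open set if and only if every scalarization is solvable for all these perturbations. This equivalence needs no condition on the constraint set. It is proved for $m\le2$, for $m\le3$ in spaces of cotype 2, and for convex vector optimization with any $m$. We also determine the constraint sets on which the corresponding equivalence holds without perturbations.

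**Keywords:** Equilibrium problem, Barrier cone, Linear scalarization, Riesz capacity, Stability analysis

## Background

Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$. Put $C=\mathbb R^m_+$ and $e=(1,\dots,1)$, and let $\Delta=\{\xi\in C:\xi\cdot e=1\}$ be the simplex of weights. Given $F:K\times K\to2^{\mathbb R^m}\setminus\{\emptyset\}$ and $p\in X^*$, consider the problem of finding $x\in K$ such that

$$\big(F(x,y)-\langle p,y-x\rangle e\big)\cap(-\operatorname{int}C)=\emptyset\quad\forall y\in K.\tag{GWVEP$_p$}$$

Its solution set is denoted by $S_W(p)$. For $\xi\in\Delta$, the scalarized solution set is

$$S_\xi(p)=\{x\in K:\ \xi\cdot z\ge\langle p,y-x\rangle\ \ \forall y\in K,\ \forall z\in F(x,y)\}.$$

Nonemptiness and boundedness of $S_W(0)$ were studied by recession methods in Flores-Bazán and Flores-Bazán (2003), Ansari and Flores-Bazán (2006) and Zhong et al. (2011). Characterizations by scalar problems were given by Deng (1998) for convex vector optimization, and by Huang et al. (2014), Fan et al. (2015) and Hieu (2018) for vector variational inequalities. The closest work is Preechasilp and Wangkeeree (2016). For pseudomonotone set-valued problems, their main theorem states that $S_W(0)$ is nonempty and bounded exactly when every $S_\xi(0)$ is. They also derive a stability theorem.

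Their results require the barrier cone of $K$ to have nonempty interior (see Adly et al. 2004 for this condition). This excludes the whole space and the positive cone of an infinite-dimensional $L^s$, $1<s<\infty$. The purpose of the present paper is to find out what scalarization detects without such a condition.

For a single problem, a condition on $K$ cannot be avoided, and Theorem 4 identifies it. Matters change if solvability is *stable*, meaning that it holds for all $p$ in a nonempty open set. For $m=1$, stable solvability of a monotone problem gives an a priori bound, by a theorem of Rockafellar (1969). For $m\ge2$ the weight may vary with $p$, and Baire's theorem does not single out one weight among uncountably many.

Call $\xi$ *Fredholm* if $S_\xi(p)\ne\emptyset$ for all $p$ in a nonempty relatively open subset of a closed affine subspace of finite codimension. Let $\Sigma$ be the set of the remaining weights. Under Assumption 1 below, we prove the following.

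- In a Hilbert space, if $\Sigma$ has zero capacity for the kernel $|\xi-\eta|^{-2}$, then the weights in $\Sigma$ together solve only a meagre set of right-hand sides $p$ (Theorem 1). Every compact set of positive capacity is the set $\Sigma$ of a linear problem in which these weights solve all right-hand sides (Theorem 2).
- Consequently, in Hilbert spaces, stable solvability always yields a Fredholm scalarization if and only if $m\le3$ (Corollary 1).
- Let $U\subset X^*$ be open. Then $S_W(p)$ is nonempty and bounded for all $p\in U$ if and only if $S_\xi(p)\neq\emptyset$ for all $\xi\in\Delta$ and $p\in U$ (Theorem 3). Here $K$ is arbitrary, and we assume that $m\le2$, or that $m\le3$ and $X$ has cotype 2, or that the problem is one of convex vector optimization.

The threshold arises because $\Delta$ has dimension $m-1$, and $|\xi|^{-2}$ is locally integrable only from dimension three on. We have not found this phenomenon in the literature. Our hypotheses on $F$ and $C$ differ from those of Preechasilp and Wangkeeree, so our theorems do not contain theirs. In particular we assume monotonicity, since linear perturbations do not preserve pseudomonotonicity.

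The section "Preliminaries" collects the tools. The section "Characterization of stable solvability" proves the capacity criterion. The section "Characterization of nonemptiness and boundedness of the solution set" applies it, and "Stability analysis" treats perturbations of $F$ and $K$.

## Preliminaries

We write $B_r$ for the closed ball of radius $r$ about $0$ in $X$, $K_r=K\cap B_r$, and $B^*$ for the closed unit ball of $X^*$. The Euclidean norm is $|\cdot|$. Put

$$f_i(x,y)=\inf\{z_i:z\in F(x,y)\},\qquad g_\xi=\sum_{i=1}^m\xi_if_i .$$

The following assumption is in force throughout.

**Assumption 1.** The functions $f_i$ are real-valued, and:

- $(F_0)$ $F(x,x)=\{0\}$ for all $x\in K$.
- $(F_1)$ $F(x,y)+F(y,x)\subset-C$ for all $x,y\in K$.
- $(F_2)$ $tF(x,y)+(1-t)F(x,y')\subset F(x,ty+(1-t)y')+C$ for all $x,y,y'\in K$ and $t\in[0,1]$.
- $(F_3)$ Each $f_i(\cdot,y)$ is upper semicontinuous on the line segments of $K$.
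- $(F_4)$ For every $r$ there is $L_r$ such that $f_i(x,\cdot)$ is $L_r$-Lipschitz on $K_r$ for all $x\in K_r$ and all $i$.

Thus $g_\xi(x,x)=0$, $g_\xi(x,y)+g_\xi(y,x)\le0$, and $g_\xi(x,\cdot)$ is convex and weakly lower semicontinuous. The assumption covers vector variational inequalities with monotone hemicontinuous operators that are bounded on bounded sets. It also covers *convex vector optimization*, by which we mean $F(x,y)=\{h(y)-h(x)\}$ with each $h_i$ convex and Lipschitz on bounded sets.

For $K_t\ne\emptyset$, let $S_\xi^t(p)$ be the scalarized solution set with $K_t$ in place of $K$. The next two lemmas adapt standard arguments; compare Blum and Oettli (1994), Aoyama et al. (2008), and Lemma 7 of Preechasilp and Wangkeeree (2016).

**Lemma 1.**

(i) *For $x\in K$, the relation $x\in S_\xi(p)$ is equivalent to each of*

$$g_\xi(x,y)\ge\langle p,y-x\rangle\quad\forall y\in K,\tag{1}$$

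$$g_\xi(y,x)\le\langle p,x-y\rangle\quad\forall y\in K.\tag{2}$$

*The same holds on $K_t$. In particular, $S_\xi(p)$ is convex.*

(ii) $S_W(p)=\bigcup_{\xi\in\Delta}S_\xi(p)$.

(iii) *If $\xi_n\to\xi$, $p_n\to p$, $x_n\in S_{\xi_n}(p_n)$ and $x_n\rightharpoonup x$, then $x\in S_\xi(p)$.*

(iv) *$S^t_\xi(p)$ is nonempty, and its points of norm less than $t$ belong to $S_\xi(p)$. Moreover,*

$$\langle k-p,y-x\rangle\ge0\quad\text{for }x\in S^t_\xi(p),\ y\in S_\xi(k)\cap B_t.\tag{3}$$

*Proof.* (i) Clearly (1) implies $x\in S_\xi(p)$, which implies (2) by $(F_1)$. Assume (2) and put $y_s=x+s(y-x)$. Then

$$0\le(1-s)g_\xi(y_s,x)+s\,g_\xi(y_s,y),$$

so $g_\xi(y_s,y)\ge(1-s)\langle p,y-x\rangle$. Letting $s\downarrow0$ gives (1).

(ii) By $(F_2)$, the set $\bigcup_{y\in K}(F(x,y)-\langle p,y-x\rangle e)+C$ is convex. It misses $-\operatorname{int}C$ exactly when some $\xi\in\Delta$ is nonnegative on it.

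(iii) Pass to the limit in (2). The numbers $f_i(y,x_n)$ are bounded by $(F_4)$.

(iv) The sets $\{x\in K_t:g_\xi(y,x)\le\langle p,x-y\rangle\}$, $y\in K_t$, are weakly compact. If a convex combination $x$ of points $y_l$ lay in none of the corresponding sets, then $g_\xi(x,y_l)<\langle p,y_l-x\rangle$ for all $l$. Convexity would give $0<0$. So these sets have a common point by the KKM–Fan lemma (Fan 1984).

If $x\in S_\xi^t(p)$ and $\|x\|<t$, then $x$ is a local, hence global, minimizer of the convex function $g_\xi(x,\cdot)-p$ on $K$. Finally, (3) follows from $\langle k,x-y\rangle\le g_\xi(y,x)\le\langle p,x-y\rangle$. ∎

**Lemma 2.** *Let $r>0$ and $L=L_{r+1}$.*

(i) *Every $x\in K_r$ lies in $S_\xi(k)$ for some $k$ with $\|k\|\le L$. It then lies in $S_\xi(k+n)$ for every normal $n$ to $K$ at $x$.*

(ii) *If $x\in S_\xi(p)\cap B_r$, there are $k_1,\dots,k_m\in LB^*$ such that*

$$x\in S_\eta\Big(p+\sum_i(\eta_i-\xi_i)k_i\Big)\quad\forall\eta\in\Delta.$$

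(iii) *Let $x\in X$. If $\langle k-p,y-x\rangle\ge0$ whenever $y\in S_\xi(k)$, then $x\in S_\xi(p)$.*

*Proof.* For $x\in K_r$, the function

$$\hat f_i(y)=\inf_{y'\in K_{r+1}}\big(f_i(x,y')+L\|y-y'\|\big)$$

is convex and $L$-Lipschitz on $X$, and it equals $f_i(x,\cdot)$ on $K_{r+1}$. Any $k_i\in\partial\hat f_i(x)$ satisfies $\|k_i\|\le L$. It also satisfies $f_i(x,y)\ge\langle k_i,y-x\rangle$, first on $K_{r+1}$ and then, by convexity, on $K$. This gives (i).

In (ii), the point $x$ minimizes $\sum_i\xi_i\hat f_i-p$ on $K_{r+1}$. By the sum rule, the $k_i$ can be chosen so that $p-\sum_i\xi_ik_i$ is normal to $K$ at $x$. Adding this normal to $\sum_i\eta_ik_i$ proves (ii).

For (iii), suppose first that $x\notin K$. At a nearest point $y\in K$ there is a normal $n$ with $\langle n,x-y\rangle>0$. By (i), $y\in S_\xi(k+sn)$ for some $k$ and all $s\ge0$, which contradicts the hypothesis for large $s$. So $x\in K$.

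Let $z\in K$ and $y=x+s(z-x)$ with $0<s<1$. Choose $k$ with $y\in S_\xi(k)$. The hypothesis gives

$$g_\xi(y,z)\ge(1-s)\langle k,z-x\rangle\ge(1-s)\langle p,z-x\rangle .$$

Let $s\downarrow0$ and use (1). ∎

Recall that $X$ has *cotype 2* if $(\sum_l\|x_l\|^2)^{1/2}\le c\,\mathbb E\|\sum_l\pm x_l\|$ for some constant $c$ and all finite families, the signs being random. Hilbert spaces and the spaces $L^s$ and $W^{1,s}$, $1<s\le2$, are examples. We use two classical facts.

- In a reflexive space, every point of the weak closure of a bounded set is the weak limit of a sequence from that set.
- If a Banach lattice $E$ has cotype 2, then $E$ is 2-concave, and hence $E^*$ is 2-convex. This means that the inequality
$$\Big\|\Big(\sum_l|b^l|^\alpha\Big)^{1/\alpha}\Big\|_{E^*}\le\kappa_0\Big(\sum_l\|b^l\|_{E^*}^\alpha\Big)^{1/\alpha}\tag{4}$$
holds with $\alpha=2$ for all finite families $b^l\in E^*$. The constant $\kappa_0$ depends only on the cotype constant. This is due to Maurey; see Lindenstrauss and Tzafriri (1979, Sections 1.d and 1.f).

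For $\alpha=1$, inequality (4) holds in every lattice with $\kappa_0=1$.

The next lemma is a substitute for Bessel's inequality. For orthonormal vectors $u_j$ and $\alpha=2$, one would take $c_j=\sqrt{\nu_j}$ and $v=\sum c_ju_j$. The proof combines the unconditionality of weakly null arrays (Halbeisen and Odell 2004) with the factorization of Lozanovskii (1969), in the form of Jamison and Ruckle (1976).

**Lemma 3.** *Let $\alpha=1$, or let $\alpha=2$ and $X$ have cotype 2. There is a constant $\kappa$, depending only on $X$ and $\alpha$, with the following property. Let $\nu_1,\dots,\nu_n>0$ have sum 1. Let $W_1,\dots,W_n$ be sets of unit vectors, each with $0$ in its weak closure. Then there are $u_j\in W_j$ and $v\in\kappa B^*$ such that the numbers $c_j=\langle v,u_j\rangle$ satisfy $c_j\ge\nu_j$ and*

$$\sum_j\nu_j\Big(\frac{|\langle k,u_j\rangle|}{c_j}\Big)^\alpha\le\|k\|^\alpha\quad\forall k\in X^*.\tag{5}$$

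*Proof.* Choose weakly null sequences $(u^j_l)_l$ in $W_j$, and put $\gamma=1/(2n+4)$. The seminorms $a\mapsto\|\sum_ja_ju^j_{l_j}\|$, $l_1<\dots<l_n$, form a totally bounded family of functions on $[-1,1]^n$. By Ramsey's theorem there is an infinite $M\subset\mathbb N$ such that any two of them with indices in $M$ differ by at most $\gamma\|a\|_\infty$. Fix an increasing tuple in $M$ and put $u_j=u^j_{l_j}$.

Let $I\subset\{1,\dots,n\}$. By Mazur's theorem, we can choose successive finite blocks $M_1<\dots<M_n$ in $M$ and convex combinations $w_j$ of $(u^j_l)_{l\in M_j}$ as follows: $M_j$ is a singleton for $j\in I$, and $\|w_j\|\le\gamma$ for $j\notin I$. The vector $\sum_ja_jw_j$ is a convex combination of vectors $\sum_ja_ju^j_{l'_j}$ with $l'_j\in M_j$. Hence

$$\Big\|\sum_{j\in I}a_ju_j\Big\|\le\Big\|\sum_ja_jw_j\Big\|+(n+1)\gamma\|a\|_\infty\le\Big\|\sum_ja_ju_j\Big\|+\tfrac12\|a\|_\infty .$$

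Taking singletons $I$ gives $\|a\|_\infty\le2\|\sum_ja_ju_j\|$. So the left side is at most $2\|\sum_ja_ju_j\|$ for every $I$. Therefore the lattice norm $\|a\|_E=\max_\pm\|\sum_j\pm a_ju_j\|$ on $\mathbb R^n$ satisfies

$$\Big\|\sum_ja_ju_j\Big\|\le\|a\|_E\le4\Big\|\sum_ja_ju_j\Big\|.\tag{6}$$

In particular, (4) holds with a constant $\kappa_0$ depending only on $X$ and $\alpha$.

Let $G$ be the convex hull of $\{(|b_j|^\alpha)_j:\|b\|_{E^*}\le1\}$. It is compact and contains the coordinate unit vectors. Let $\omega$ maximize $\sum_j\nu_j\log\omega_j$ on $G$, and put $c_j=\omega_j^{1/\alpha}$. By (4), $\|c\|_{E^*}\le\kappa_0$. The first-order optimality condition gives

$$\sum_j\nu_j(|b_j|/c_j)^\alpha\le\|b\|_{E^*}^\alpha\quad\forall b\in\mathbb R^n.$$

Coordinate unit vectors yield $c_j\ge\nu_j^{1/\alpha}\ge\nu_j$. The choice $b_j=\langle k,u_j\rangle$ yields (5), since then $\|b\|_{E^*}\le\|k\|$ by (6). Finally, (6) and the Hahn–Banach theorem provide $v\in4\kappa_0B^*$ with $\langle v,u_j\rangle=c_j$. ∎

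**Definition 1.** A compact set $D\subset\mathbb R^m$ is *$\alpha$-polar* if no Borel probability measure $\mu$ on $D$ satisfies

$$\sup_{\eta\in D}\int|\xi-\eta|^{-\alpha}\,d\mu(\xi)<\infty.\tag{7}$$

This is one of the usual ways of saying that the Riesz $\alpha$-capacity of $D$ vanishes (see Mattila 1995). The next lemma is also classical potential theory; compare Fuglede (1965) for part (i).

**Lemma 4.** *Let $\alpha\in\{1,2\}$.*

(i) *If $D\neq\emptyset$ is $\alpha$-polar and $M>0$, there are $\eta_1,\dots,\eta_n\in D$ and $\nu_1,\dots,\nu_n>0$ with sum 1 such that $\sum_j\nu_j|\xi-\eta_j|^{-\alpha}>M$ for every $\xi\in D$.*

(ii) *A compact subset of an affine subspace of dimension $\alpha$ is $\alpha$-polar. For $m\ge4$, the simplex $\Delta$ is not 2-polar.*

*Proof.* (i) Suppose not. For a finite set $A\subset D$ and $l\in\mathbb N$, the minimax theorem gives a probability measure $\mu$ on $D$ with

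$$\int\min\{l,|\xi-\eta|^{-\alpha}\}\,d\mu(\xi)\le M\quad\forall\eta\in A.$$

The sets of such measures are weak* compact and decrease as $A$ and $l$ increase. A measure common to all of them satisfies (7), by monotone convergence.

(ii) Suppose that the supremum in (7) is $M<\infty$. For arbitrary $\eta$, a nearest point $\eta'\in D$ satisfies $|\xi-\eta'|\le2|\xi-\eta|$ for all $\xi\in D$. So the integral in (7) is at most $2^\alpha M$ at every $\eta$. Now integrate in $\eta$ over an $\alpha$-dimensional open ball containing $D$. The result is infinite by Tonelli's theorem, a contradiction.

For $m\ge4$, normalized Lebesgue measure on $\Delta$ satisfies (7) with $\alpha=2$. ∎

## Characterization of stable solvability

For $\xi\in\Delta$, put

$$P_\xi=\{p:S_\xi(p)\ne\emptyset\},\qquad P_\xi^r=\{p\in rB^*:S_\xi(p)\cap B_r\ne\emptyset\},\qquad Q^r_\xi=\overline{\operatorname{conv}}\,P^r_\xi .$$

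We consider only $r$ so large that all the sets $P_\xi^r$ are nonempty, which is possible by Lemma 2(i). We write $r'=r+2L_{r+1}$.

The sets $Q^r_\xi$ are weakly compact. Hence $Q^r_\xi+N$ is closed for every finite-dimensional subspace $N\subset X^*$. We shall use the cancellation law for a closed convex set $A\subset X^*$, which follows by comparing support functions:

$$p+(\delta+\gamma)B^*\subset A+\gamma B^*\quad\Longrightarrow\quad p+\delta B^*\subset A .$$

**Definition 2.** A weight $\xi$ is *Fredholm* if $P_\xi$ contains a nonempty relatively open subset of a closed affine subspace of finite codimension. The set of weights that are not Fredholm is denoted by $\Sigma$.

For a linear operator on $K=X$, this says that the scalarized operator has closed range of finite codimension.

The next two lemmas are parametric versions of the local boundedness theory of Rockafellar (1969). The convex geometry in Lemma 6 is that of compactly epi-Lipschitzian sets (Borwein et al. 2000).

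**Lemma 5.**

(i) *If $q+\delta B^*\subset Q^r_\eta$ with $\delta>0$, then*

$$\sup_{y\in K_r}\big(g_\eta(y,x)-\langle q,x-y\rangle\big)\ge\delta\|x\|-2r^2\quad\forall x\in K,\tag{8}$$

*and $\emptyset\ne S_\eta(q)\subset B_{2r^2/\delta}$.*

(ii) *If $p+2\delta B^*\subset Q^r_\xi+N$ with $\delta>0$ and $\dim N<\infty$, then $p+\delta B^*\subset Q_\eta^{r'}+N$ for all $\eta\in\Delta$ near $\xi$.*

(iii) *$\operatorname{int}P_\xi=\bigcup_r\operatorname{int}Q_\xi^r$, and this set is convex. The set $\Omega=\{(\xi,p):p\in\operatorname{int}P_\xi\}$ is open in $\Delta\times X^*$, and the sets $S_\xi(p)$ are locally uniformly bounded on $\Omega$.*

*Proof.* (i) Note that $\|q\|\le r$. For $k\in P_\eta^r$ and $y\in S_\eta(k)\cap B_r$, inequality (1) gives

$$g_\eta(y,x)-\langle q,x-y\rangle\ge\langle k-q,x\rangle-2r^2 .$$

Taking the supremum over $k$ proves (8). By (2) and (8), every point of $S_\eta(q)$, and every point of $S_\eta^t(q)$ with $t\ge r$, has norm at most $2r^2/\delta$. Apply Lemma 1(iv) with $t$ large.

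(ii) By Lemma 2(ii),

$$Q^r_\xi\subset Q^{r'}_\eta+L_{r+1}\|\xi-\eta\|_1B^*.$$

Now use the cancellation law.

(iii) The inclusion $\supset$ follows from (i). Let $p\in\operatorname{int}P_\xi$. The closed symmetric convex sets $(Q_\xi^r-p)\cap(p-Q_\xi^r)$ cover a neighbourhood of $0$. By Baire's theorem, one of them is a neighbourhood of $0$. This proves equality, and an increasing union of convex sets is convex. The remaining assertions follow from (i) and from (ii) with $N=\{0\}$. ∎

**Lemma 6.**

(i) *A weight $\xi$ is Fredholm if and only if $Q^r_\xi+N$ has nonempty interior for some $r$ and some finite-dimensional subspace $N$. The set $\Sigma$ is compact.*

(ii) *If $\xi$ is Fredholm, and $S_\xi(p)$ is nonempty and contains no half-line, then $p\in\operatorname{int}P_\xi$.*

*Proof.* (i) If $\xi$ is Fredholm, then $P_\xi+N$ has an interior point for some finite-dimensional $N$. By Baire's theorem, so does one of the closed sets $Q_\xi^r+N$.

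Conversely, choose $r$ and $N$ with this property and with $\dim N$ minimal. For $s\ge r$, let

$$V_s=\operatorname{span}(Q^s_\xi-Q^s_\xi)=\mathbb R_+(Q^s_\xi-Q^s_\xi).$$

We claim that $V_s\cap N=\{0\}$. Otherwise $N$ contains a nonzero vector $v=q_1-q_2$ with $q_1,q_2\in Q^s_\xi$. Write $N=\mathbb Rv\oplus N_1$. For some $\lambda>0$, a nonempty bounded open subset of $Q^s_\xi+N$ lies in

$$Q^s_\xi+[-\lambda,\lambda]v+N_1\subset(1+2\lambda)Q^s_\xi+N_1-\lambda(q_1+q_2).$$

This contradicts the minimality of $\dim N$.

Thus $X^*=V_s\oplus N$ for all $s\ge r$, and so $V_s=V$ does not depend on $s$. The projection onto $N$ along $V$ is bounded on a nonempty bounded open subset of $Q_\xi^r+N$. Hence it is continuous, and $V$ is closed. Projecting along $N$ shows that $Q^r_\xi$ has nonempty interior relative to a translate of $V$. This translate contains $P_\xi$.

Let $p$ be a relative interior point of $Q^r_\xi$. We show that $p\in P_\xi$. Choose $x_t\in S^t_\xi(p)$ for integers $t\ge r$. By (3), $\langle k-p,x_t\rangle\le2r^2$ for all $k\in P^r_\xi$, and hence for all $k\in Q^r_\xi$. So the $x_t$ are bounded as functionals on $V$. By the Hahn–Banach theorem and reflexivity, there is a bounded sequence $z_t\in X$ with $z_t=x_t$ on $V$.

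If $y\in S_\xi(k)$, then $k-p\in V$, and (3) gives $\langle k-p,y-z_t\rangle\ge0$ for large $t$. By Lemma 2(iii), a weak cluster point of $(z_t)$ belongs to $S_\xi(p)$. Hence $\xi$ is Fredholm.

Lemma 5(ii) now shows that the Fredholm weights form an open subset of $\Delta$.

(ii) Let $x\in S_\xi(p)$, and suppose that $p\notin\operatorname{int}P_\xi$. There is $u\in X\setminus\{0\}$ with $\langle k-p,u\rangle\le0$ for all $k\in P_\xi$. Indeed, if $V\ne X^*$, take $u$ annihilating $V$. If $V=X^*$, separate $p$ from the nonempty open convex set $\operatorname{int}P_\xi$, whose closure contains $P_\xi$ by Lemma 5(iii).

By (3) and Lemma 2(iii), $x+su\in S_\xi(p)$ for all $s\ge0$. This is a contradiction. ∎

We come to the main theorem.

**Theorem 1.** *Let Assumption 1 hold. The set $Z=\bigcup_{\xi\in\Sigma}P_\xi$ is meagre in $X^*$ in each of the following cases:*

(a) *$\Sigma$ is 1-polar;*

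(b) *$X$ has cotype 2 and $\Sigma$ is 2-polar;*

(c) *the problem is one of convex vector optimization.*

*Case* (a) *always occurs if $m\le2$. Case* (b) *always occurs if $m\le3$ and $X$ has cotype 2.*

*Proof.* The last two assertions follow from Lemma 4(ii). By Lemma 1(iii), the set $\bigcup_{\xi\in D}P_\xi^r$ is closed for every compact $D\subset\Delta$.

*Cases* (a) *and* (b). Put $\alpha=1$ and $\alpha=2$, respectively. Suppose that $Z$ is not meagre. Then there are $r$, $p_0$ and $\varepsilon>0$ with

$$p_0+\varepsilon B^*\subset\bigcup_{\xi\in\Sigma}P^r_\xi.\tag{9}$$

Let $L=L_{r+1}$ and $\lambda=\varepsilon/\kappa$, with $\kappa$ from Lemma 3. By Lemma 4(i), there are $\eta^1,\dots,\eta^n\in\Sigma$ and $\nu_1,\dots,\nu_n>0$ with sum 1 such that

$$\sum_j\nu_j|\xi-\eta^j|^{-\alpha}>(2mL/\lambda)^\alpha\quad\forall\xi\in\Sigma.\tag{10}$$

Put $\theta=\frac12\lambda\min_j\nu_j$ and

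$$W_j=\big\{u\in X:\ \|u\|=1,\ \langle k-p_0,u\rangle\le\theta\ \ \forall k\in P^{r'}_{\eta^j}\big\}.$$

We check that $0$ lies in the weak closure of $W_j$. Let $N\subset X^*$ be a finite-dimensional subspace containing $p_0$. By Lemma 6(i), the closed convex set $Q^{r'}_{\eta^j}+N$ has empty interior. So it misses some $w$ with $\|w\|<\theta$. A unit vector $u\in X$ separating $w$ from this set annihilates $N$. It also satisfies $\langle k,u\rangle<\langle w,u\rangle<\theta$ for all $k\in Q^{r'}_{\eta^j}$. Thus $u\in W_j$, and $N$ was arbitrary.

Take $u_j\in W_j$, $v$ and $c_j$ from Lemma 3, and put $p=p_0+\lambda v$. By (9), $p\in P^r_\xi$ for some $\xi\in\Sigma$. By Lemma 2(ii), there are $k_1,\dots,k_m\in LB^*$, the same for all $j$, such that

$$p+\sum_i(\eta^j_i-\xi_i)k_i\in P^{r'}_{\eta^j}\qquad(j=1,\dots,n).$$

Test the $j$-th relation against $u_j$. With $b_j=\sum_i|\langle k_i,u_j\rangle|$, we obtain

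$$\lambda c_j=\langle p-p_0,u_j\rangle\le\theta+|\xi-\eta^j|\,b_j .$$

Since $\theta\le\lambda c_j/2$, it follows that $\xi\ne\eta^j$ and $|\xi-\eta^j|^{-1}\le2b_j/(\lambda c_j)$. Minkowski's inequality and (5) now give

$$\Big(\sum_j\nu_j|\xi-\eta^j|^{-\alpha}\Big)^{1/\alpha}\le\frac2\lambda\sum_{i=1}^m\Big(\sum_j\nu_j\Big(\frac{|\langle k_i,u_j\rangle|}{c_j}\Big)^\alpha\Big)^{1/\alpha}\le\frac{2mL}{\lambda}.$$

This contradicts (10).

*Case* (c). Write $h_\xi=\xi\cdot h$. Let $D$ be a face of $\Delta$, possibly $\Delta$ itself, such that $\bigcup_{\xi\in D}P_\xi$ is not meagre. Since $\Delta$ has finitely many faces, it suffices to show that every $\eta$ in the relative interior of $D$ is Fredholm.

Choose $r$, $p_0$ and $\varepsilon>0$ such that (9) holds with $D$ in place of $\Sigma$. Let $\tau$ be the smallest positive coordinate of $\eta$. For $\xi\in D$,

$$h_\eta=\tau h_\xi+\sum_i(\eta_i-\tau\xi_i)h_i,$$

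and the coefficients $\eta_i-\tau\xi_i$ lie in $[0,1]$.

There are $l_i\in X^*$ and a constant $c$ such that, on $K$, we have $h_i\ge l_i-c$ for all $i$, and $h_\xi\ge p-c$ whenever $p\in P^r_\xi$. Insert these bounds and take the supremum over $p\in p_0+\varepsilon B^*$. This yields a constant $c'$ with

$$h_\eta(y)+\sum_i|\langle l_i,y\rangle|\ge\tau\langle p_0,y\rangle+\tau\varepsilon\|y\|-c'\quad\forall y\in K.$$

Hence, for $\|q-\tau p_0\|<\tau\varepsilon$, the function $h_\eta+\sum_i|l_i|-q$ attains its minimum on $K$. By the sum rule, $q\in P_\eta+\operatorname{span}\{l_1,\dots,l_m\}$. Baire's theorem and Lemma 6(i) show that $\eta$ is Fredholm. ∎

The capacity condition in (b) is exact.

**Theorem 2.** *Let $D\subset\Delta$ be a compact set that is not 2-polar. There are bounded skew-adjoint operators $A_1,\dots,A_m$ on a separable Hilbert space $H$ with the following properties. The problem given by*

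$$K=H,\qquad F(x,y)=\big\{(\langle A_ix,y-x\rangle)_{i=1}^m\big\}$$

*satisfies Assumption 1, and:*

(i) *$\Sigma=D$, and $P_\xi$ is a proper dense subspace of $H$ for each $\xi\in D$;*

(ii) *every $S_\xi(p)$ has at most one point;*

(iii) *there is $M$ such that, for every $p\in H$, some $S_\xi(p)$ with $\xi\in D$ contains a point of norm at most $M\|p\|$.*

*Proof.* Choose real skew-symmetric $d\times d$ matrices $\Gamma_0,\dots,\Gamma_m$ with

$$\Gamma_i\Gamma_l+\Gamma_l\Gamma_i=-2\delta_{il}I .$$

Left multiplications by the generators of a Clifford algebra provide such matrices, with $d=2^{m+1}$. Let $(\eta^j)$ be a sequence in $D$ that has every point of $D$ as a cluster point. On $H=\ell^2(\mathbb N;\mathbb R^d)$, define

$$(A_\xi x)_j=\Big(\frac1j\Gamma_0+\sum_{i=1}^m(\xi_i-\eta^j_i)\Gamma_i\Big)x_j .$$

These operators are bounded, skew-adjoint and affine in $\xi$. If $A_1,\dots,A_m$ correspond to the vertices of $\Delta$, then $A_\xi=\sum_i\xi_iA_i$. Assumption 1 is immediate, and $S_\xi(p)=\{x:A_\xi x=p\}$.

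The $j$-th block of $A_\xi$ is $(j^{-2}+|\xi-\eta^j|^2)^{1/2}$ times an orthogonal matrix. Hence $A_\xi$ is injective with dense range, and it is invertible exactly when $\xi\notin D$. A proper dense subspace contains no closed subspace of finite codimension. This proves (i) and (ii).

Moreover, $p\in P_\xi$ exactly when

$$\rho(\xi,p)=\sum_j\frac{|p_j|^2}{j^{-2}+|\xi-\eta^j|^2}<\infty,$$

and then $\rho(\xi,p)$ is the squared norm of the solution. Let $\mu$ satisfy (7) with $\alpha=2$ and supremum $M^2$. Then

$$\int\rho(\xi,p)\,d\mu(\xi)\le M^2\|p\|^2,$$

which proves (iii). ∎

**Corollary 1.** *For $m\ge1$, the following are equivalent.*

(i) $m\le3$.

(ii) *Every stably solvable problem with $m$ criteria that satisfies Assumption 1 on a closed convex subset of a Hilbert space has a Fredholm weight.*

(iii) *Every such problem in which no $S_\xi(p)$ contains a half-line has a stably solvable scalarization.*

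*Proof.* Let $m\le3$. By Theorem 1 and Baire's theorem, some $p\notin Z$ satisfies $S_W(p)\neq\emptyset$. By Lemma 1(ii), $p\in P_\xi$ for some $\xi$, and this weight is Fredholm. Thus (ii) holds, and (iii) follows from Lemma 6(ii).

If $m\ge4$, Theorem 2 applies with $D=\Delta$, by Lemma 4(ii). It contradicts both (ii) and (iii). ∎

**Example 1.** For $m=4$ there is a particularly simple model. Identify the affine hull of $\Delta$ with the imaginary quaternions. On $L^2(\Delta;\mathbb H)$, put

$$(A_\xi x)(s)=(\xi-s)\,x(s).$$

Every $A_\xi$ is skew-adjoint and injective, with non-closed range. Nevertheless, for every $p$, the function $(\xi-s)^{-1}p(s)$ is square integrable for almost every $\xi$. So the vector problem is solvable for every right-hand side, while each scalarization is solvable only for a meagre set of right-hand sides.

**Remark 1.** Finite codimension cannot be omitted from the conclusion, even on the real line. For $K=\mathbb R$ and $F(x,y)=\{(y-x,x-y)\}$, each $P_\xi$ is a single point, and the union of these points is $[-1,1]$.

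## Characterization of nonemptiness and boundedness of the solution set

The next theorem places no restriction on the closed convex set $K$. Its proof uses the connectedness of $\Delta$, an idea taken from Fan et al. (2015) and Preechasilp and Wangkeeree (2016). Theorem 1 and a category argument take the place of their hypothesis on $K$.

**Theorem 3.** *Let Assumption 1 and one of the conditions* (a)–(c) *of Theorem 1 hold. In particular, it suffices that $m\le2$, or that $m\le3$ and $X$ has cotype 2. For a nonempty open set $U\subset X^*$, the following are equivalent.*

(i) *$S_W(p)$ is nonempty and bounded for every $p\in U$.*

(ii) *$S_\xi(p)$ is nonempty for every $\xi\in\Delta$ and every $p\in U$.*

(iii) *Every point of $U$ has a neighbourhood $O$ for which there is $r$ such that $\emptyset\ne S_\xi(q)\subset B_r$ for all $\xi\in\Delta$ and $q\in O$.*

*Proof.* If (ii) holds, then $\Delta\times U\subset\Omega$. So (iii) follows from Lemma 5(iii) and the compactness of $\Delta$. By Lemma 1(ii), (iii) implies (i).

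Assume (i), and let $U_0$ be any nonempty open subset of $U$.

*Step 1.* By Theorem 1 there is $p\in U_0\setminus Z$. It belongs to $P_\xi$ for some Fredholm weight $\xi$. Since $S_\xi(p)$ is bounded, Lemma 6(ii) gives $(\xi,p)\in\Omega$. Hence the open set

$$U_1=U_0\cap\bigcup_{\xi\in\Delta}\operatorname{int}P_\xi$$

is nonempty.

*Step 2.* For $n\in\mathbb N$, let

$$G_n=\{p\in U_1:\ S_\xi(p)\cap B_n=\emptyset\text{ for some }\xi\text{ with }(\xi,p)\in\Omega\}.$$

Each $G_n$ is open, by Lemma 1(iii). If $p\in G_n$, then $S_W(p)\not\subset B_n$. Hence $\bigcap_nG_n=\emptyset$ by (i). By Baire's theorem, some $G_n$ misses an open ball $O\subset U_1$. Thus

$$p\in O\cap\operatorname{int}P_\xi\quad\Longrightarrow\quad S_\xi(p)\cap B_n\ne\emptyset.\tag{11}$$

*Step 3.* Let $\Lambda=\{\xi\in\Delta:O\cap\operatorname{int}P_\xi\ne\emptyset\}$. This set is nonempty and open in $\Delta$, and its elements are Fredholm.

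Fix $\xi\in\Lambda$. If $p\in O$ is a limit of points of $O\cap\operatorname{int}P_\xi$, then $S_\xi(p)\neq\emptyset$ by (11) and Lemma 1(iii). This set is bounded by (i), so $p\in\operatorname{int}P_\xi$ by Lemma 6(ii). Since $O$ is connected, $O\subset\operatorname{int}P_\xi$.

Consequently, $S_\xi(p)\cap B_n\ne\emptyset$ for all $\xi\in\Lambda$ and $p\in O$. This property passes to limits of weights, by Lemma 1(iii). So $\Lambda$ is closed, and therefore $\Lambda=\Delta$.

*Step 4.* The set $T=\bigcap_{\xi\in\Delta}\operatorname{int}P_\xi$ is convex. By Steps 1–3, it contains a ball inside every nonempty open subset of $U$. Therefore

$$U\subset\operatorname{int}\overline T=\operatorname{int}T,$$

which gives (ii). ∎

In general, the open set $U$ cannot be replaced by a single point. The next theorem describes the sets $K$ for which it can.

**Theorem 4.** *For a nonempty closed convex subset $K$ of a reflexive Banach space, the following are equivalent.*

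(i) *There are $c\in\mathbb R$ and $\phi_1,\dots,\phi_n\in X^*$ such that $\|x\|\le c+\sum_l|\langle\phi_l,x\rangle|$ for all $x\in K$.*

(ii) *$\Sigma=\emptyset$ for every $m$ and every $F$ on $K$ satisfying Assumption 1.*

(iii) *For every such $m$ and $F$, the set $S_W(0)$ is nonempty and bounded if and only if every $S_\xi(0)$ is nonempty and bounded.*

(iv) *If two convex Lipschitz functions $h_1,h_2$ on $X$ have a nonempty bounded set of weakly efficient points on $K$, then $h_1+h_2$ attains its minimum on $K$.*

*Proof.* (i)⇒(ii). Let $N=\operatorname{span}\{\phi_l\}$. For $\|v\|\le\frac12$, the function $\sum_l|\phi_l|-v$ is at least $\frac12\|\cdot\|-c$ on $K$. So it has a minimizer $x_v$ on $K$, and these minimizers lie in a fixed ball $B_r$. By the sum rule, $v\in n_v+N$, where $n_v$ is normal to $K$ at $x_v$ and $\|n_v\|\le\frac12+\sum_l\|\phi_l\|$.

Put $L=L_{r+1}$. By Lemma 2(i), $x_v\in S_\xi(k_v+(2L+2)n_v)$ for some $k_v\in LB^*$. Hence, for large $s$,

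$$(L+1)B^*\subset Q^s_\xi+N+LB^*.$$

The cancellation law and Lemma 6(i) show that $\xi$ is Fredholm.

(ii)⇒(iii). Suppose that $S_W(0)$ is nonempty and bounded. The nonempty set $\{\xi:S_\xi(0)\neq\emptyset\}$ is closed by Lemma 1(iii). It is open by Lemmas 6(ii) and 5(iii). So it equals $\Delta$.

Conversely, if every $S_\xi(0)$ is nonempty and bounded, then $\Delta\times\{0\}\subset\Omega$ by Lemma 6(ii). Lemma 5(iii) and the compactness of $\Delta$ give a uniform bound.

(iii)⇒(iv). Take $\xi=(\frac12,\frac12)$.

(iv)⇒(i). We may assume that $0\in K$. If (i) fails, the origin of $X\times\mathbb R$ lies in the weak closure of

$$\{(x/\|x\|,\,1/\|x\|):x\in K,\ \|x\|\ge1\}.$$

So there are $x_n\in K$ with $\|x_n\|\to\infty$ and $x_n/\|x_n\|\rightharpoonup0$. Let $X_0$ be their closed linear span, and choose $\psi_l\in B^*$, $l\in\mathbb N$, separating the points of $X_0$. Then

$$h_1(x)=\operatorname{dist}(x,X_0)+\sum_l2^{-l}|\langle\psi_l,x\rangle|$$

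is a continuous norm on $X$ with $h_1(x_n)=o(\|x_n\|)$. Hence the sequence $z_n=x_n/(1+h_1(x_n))$ is unbounded. By the uniform boundedness principle, there is $h_2\in X^*$ with $\inf_nh_2(z_n)=-\infty$.

For $\xi_2>0$,

$$\xi_1h_1(x_n)+\xi_2h_2(x_n)\le(1+h_1(x_n))\big(1+\xi_2h_2(z_n)\big).$$

So this scalarization is unbounded below on $K$. The remaining weight $(1,0)$ has the unique solution $0$. By Lemma 1(ii), the weakly efficient set is $\{0\}$, and (iv) fails. ∎

**Remark 2.** If the barrier cone of $K$ has an interior point, then the support function of $K$ is bounded on a ball. This gives (i) with one functional. So, under Assumption 1, the barrier cone condition works by making $\Sigma$ empty. Theorems 1 and 3 concern the situation in which $\Sigma$ may be nonempty.

## Stability analysis

We now perturb both the bifunction and the constraint set. Let $(K^n,F^n)$ be problems with $m$ criteria that satisfy Assumption 1. Denote their associated functions by $f^n_i$ and $g^n_\xi$, and their solution sets for $p=0$ by $S^n_W$ and $S^n_\xi$.

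We say that $(K^n,F^n)$ *converges* to $(K,F)$ if there are maps $a_n:K\to K^n$ and $b_n:K^n\to K$ such that

$$\|a_ny-y\|\to0,\qquad\|b_nx-x\|\to0,\qquad\max_i\big(f_i(y,b_nx)-f_i^n(a_ny,x)\big)_+\to0,$$

uniformly for $y\in K$ and $x\in K^n$ in bounded sets. For example, this holds if $K^n=K$ and $f_i^n\to f_i$ uniformly on bounded sets.

**Theorem 5.** *Let Assumption 1 and one of the conditions* (a)–(c) *of Theorem 1 hold for $(K,F)$. Suppose that $S_W(p)$ is nonempty and bounded for every $p$ near $0$, and let $(K^n,F^n)$ converge to $(K,F)$. Then:*

(i) *there is $t$ such that $\emptyset\neq S^n_\xi\subset S^n_W\subset B_t$ for all large $n$ and all $\xi\in\Delta$;*

(ii) *every weak subsequential limit of a sequence $x_n\in S^n_W$ belongs to $S_W(0)$. In particular, $\limsup_nS^n_W\subset S_W(0)$ in the sense of Painlevé–Kuratowski.*

*Proof.* (i) By Theorem 3, Lemma 5 and the compactness of $\Delta$, there are $\delta>0$ and $r$ such that $\delta B^*\subset Q^r_\xi$ for all $\xi$. Fix

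$$t>1+\max\{r,(2r^2+1)/\delta\}.$$

For large $n$ we have $a_n(K_r)\subset K^n\cap B_t$. Let $x$ be any solution of the $n$-th problem with weight $\xi$ on $K^n\cap B_t$. Such a point exists by Lemma 1(iv). By (2), $g^n_\xi(a_ny,x)\le0$ for all $y\in K_r$.

Hence, for all $n$ beyond an index independent of $\xi$ and $x$, we have $\|b_nx-x\|\le1$ and $g_\xi(y,b_nx)\le1$ for $y\in K_r$. Inequality (8) gives $\delta\|b_nx\|\le2r^2+1$, and so $\|x\|<t$. Thus $x\in S^n_\xi$. Moreover, the convex set $S^n_\xi$ contains no point of norm $t$. It is therefore contained in $B_t$, and Lemma 1(ii) completes the proof of (i).

(ii) Passing to a subsequence, let $x_n\in S^n_{\xi_n}$ with $\xi_n\to\xi$ and $x_n\rightharpoonup x$. Then $b_nx_n\rightharpoonup x$, so $x\in K$. For $y\in K$,

$$g_\xi(y,x)\le\liminf_n g_{\xi_n}(y,b_nx_n)\le\liminf_n g^n_{\xi_n}(a_ny,x_n)\le0 .$$

By (2), $x\in S_\xi(0)\subset S_W(0)$. ∎

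## Conclusions

For problems satisfying Assumption 1 in Hilbert spaces, the Riesz 2-capacity decides whether a set of non-Fredholm weights can produce stable solvability. This cannot happen with at most three criteria, and it can happen with four. Under the hypotheses of Theorem 1, stable nonemptiness and boundedness is characterized by scalarization on every closed convex set, and it implies stability under perturbations of both $F$ and $K$. Without perturbations, the characterization holds for all problems exactly on the sets described in Theorem 4.

Two questions are not settled here. We do not know whether the conclusion of Theorem 1 holds for three criteria in every reflexive space. We also do not know whether Theorem 3 holds for general monotone problems with four or more criteria. Theorem 2 concerns solvability only and does not answer the second question.
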